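# The limit of rigidity for a Gaussian neuron: the last feasible cone and the path of its centre

Claude

*Autonomous unpublished manuscript*

## Problem and notation

A neuron receives patterns $a_1,a_2,\ldots\in\mathbb R^n$, and $A_m$ is the matrix whose rows are the first $m$ of them. The entries are independent standard Gaussians unless signs are specified. The *feasible cone*, taken on the sphere, and the *hard margin* are

$$K_m=\{w:\|w\|=1,\ A_mw\ge0\},\qquad \kappa_m=\max_{\|w\|=1}\min_\mu (A_mw)_\mu .$$

Let $M$ be the last index with $\kappa_M>0$. Then $M/n\to2$ in probability [C65]. For $m\le M$, the *centre* $z_m$ is the unit row attaining $\kappa_m$, and the *radius* is $R_m=\max_{w\in K_m}\|w-z_m\|$.

The report [R5] bounds the storage capacity of symmetric Hopfield networks by showing that every neuron is rigid near load 2. For sign patterns, its Theorem Q gives $\operatorname{diam}K_m\le0.12$ at load $2-10^{-29}$. This note finds how rigid a Gaussian neuron can ever become:

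$$\boxed{\ \min_{m\le M}\operatorname{diam}K_m\ \text{ has order }\ n^{-1/3}\ \text{ in probability.}\ }$$

The same analysis gives a cubic law, with exact constants, for the motion of the centre near capacity. The law holds down to the arrival of a single pattern. It implies that each weight of the centre converges, after rescaling, to fractional Brownian motion with Hurst index $1/3$. For sign patterns the cubic law is proved only at fixed loads close to 2. No new bound on the network capacity is claimed.

Throughout,

$$L=\log n,\qquad \sigma=\sqrt{8/\pi},\qquad c_0=\frac1{3\sqrt{2\pi}},\qquad \omega=n^{-4/3},$$

and $\varepsilon_n$ is any positive sequence tending to zero. Write $t_\pm=\max(\pm t,0)$, and $\phi,\Phi$ for the standard normal density and distribution function. A probability is *negligible* if it is $O(n^{-C})$ for every $C$, and its complement is *overwhelming*. A statement with $o(\cdot)$ holds with overwhelming probability if it does so for every fixed tolerance.

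## How the argument for $n^{-1/3}$ works

**The matrix can be conditioned on its centre.** Call $\mu$ a *contact* if $(A_mz_m)_\mu=\kappa_m$. The contacts carry Lagrange multipliers $\lambda_\mu>0$, and the other patterns have positive gaps. Lemma 1 gives the exact joint law of the multipliers, the gaps and the rest of $A_m$. Up to a density of polynomial size, the rest is a Gaussian matrix with columns orthogonal to $\lambda$.

**Moving the centre costs a cube.** The following picture explains the exponent. Near capacity the contacts use almost all $n$ degrees of freedom. A move of length $r$ closes about $rn$ gaps, so about $rn$ contacts must open. The cheapest have multipliers of order $r$ and open by about $r$. The margin therefore loses $r^3$, on top of the loss $\frac12\kappa_mr^2$ from the curvature of the sphere. For the move from $z_m$ to $z_{m'}$ the proof gives

$$\kappa_m-\kappa_{m'}\approx\tfrac12\kappa_m r^2+c_0r^3. \tag{1}$$

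One pattern lowers the margin by about $1/n$, which gives $r\approx n^{-1/3}$.

**After conditioning, Gaussian comparison resolves one pattern.** Applied directly, Gordon's inequality locates $n\kappa_m$ within about $\sqrt n$. Applied to a displacement of length $r$ from the centre, its error is about $r^2\sqrt n$. At $r=n^{-1/3}$ this tends to zero.

## Results

Theorems T–W concern Gaussian patterns. The loss of an old centre on later patterns is

$$H_{m,m'}=\sum_{m<\mu\le m'}\big(\kappa_m-\langle a_\mu,z_m\rangle\big)_+^2 .$$

**Theorem T (Cubic law).** With overwhelming probability the following holds for all $(2-\varepsilon_n)n\le m<m'\le M$ at once. With $d=\|z_m-z_{m'}\|$,

$$\frac{M-m}{4}\,d^2+\frac{2n}{3\pi}\,d^3=(1+o(1))H_{m,m'}+o(n^{-1/3}). \tag{2}$$

The quantity $\sigma n(\kappa_m-\kappa_{m'})$ also equals the right side of (2), and

$$H_{m,m'}=\big(\tfrac12+o(1)\big)(m'-m)+O(L^3). \tag{3}$$

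*Meaning.* Suppose one new pattern misses the margin by an amount $t$ of order one. While $n^{2/3}\ll M-m\ll n$, the centre moves by $(2+o(1))t/\sqrt{M-m}$, a linear response. Once $M-m\ll n^{2/3}$, it moves by $(1+o(1))(3\pi t^2/2n)^{1/3}$.

*Contribution to rigidity.* The sensitivity of the centre to one pattern stops growing $n^{2/3}$ patterns before the end. This is well outside the window of width $\sqrt n$ in which feasibility is lost.

**Theorem U (Extreme rows).** For each $m$ let $e$ be a unit vector independent of $A_m$. With overwhelming probability, for all $m\ge(2-\varepsilon_n)n$ with $\kappa_m\ge\omega$, every maximizer $w$ of $\langle e,w\rangle$ on $K_m$ satisfies

$$\langle e,w-z_m\rangle=(1+o(1))\sqrt{\sigma\kappa_m},\qquad c_0\|w-z_m\|^3=(1+o(1))\kappa_m .$$

Moreover $c_0R_m^3\le(4+o(1))\kappa_m$.

*Meaning.* Push one coordinate of the row as far as feasibility allows. The distance travelled by the whole row is then determined by the margin.

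*Contribution to rigidity.* This explicit row realizes the radius within a factor $4^{1/3}+o(1)<1.59$.

**Theorem V (The last cone).** The variable $\sigma n\kappa_M$ converges in law to a variable $S$ with density $2\Phi(-\sqrt s)$ on $(0,\infty)$. If $w$ maximizes a fixed coordinate on $K_M$, then $n\|w-z_M\|^3$ converges in law to $\frac{3\pi}2S$. For every $t>0$,

$$\liminf_n\Pr\big(\operatorname{diam}K_m\ge tn^{-1/3}\text{ for all }m\le M\big)\ge1-\frac{2t^3}{3\pi},$$

$$\limsup_n\Pr\big(\operatorname{diam}K_M>tn^{-1/3}\big)\le\Pr(48\pi S\ge t^3).$$

*Meaning.* The cone shrinks to diameter of order $n^{-1/3}$, and then one pattern removes all of it.

*Contribution to rigidity.* For Gaussian patterns, no version of Theorem Q can give a nonempty cone of diameter $o(n^{-1/3})$. This holds even if the load is chosen after the sample is seen.

**Theorem W (Fractional Brownian weights).** Fix a unit vector $e$ and integers $\ell=\ell_n$ with $L^4\le\ell=o(n)$. For $t\in\{0,1/\ell,\ldots,1\}$ put

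$$B_n(t)=\sqrt n\,\Big(\frac{4n}{3\pi\ell}\Big)^{1/3}\langle e,\ z_{M-t\ell}-z_M\rangle,$$

and interpolate linearly. Then $B_n$ converges in law in $C[0,1]$ to the centred Gaussian process $B$ with $B(0)=0$ and $\mathbb E(B(s)-B(t))^2=|s-t|^{2/3}$.

*Meaning.* The patterns are independent, yet successive changes of a weight are negatively correlated in the limit. The same limit appears on every scale $\ell$ in the stated range.

**Theorem X (Sign patterns at fixed load).** For every $\eta>0$ there is $\varepsilon_0>0$ with the following property. Fix $0<\varepsilon'<\varepsilon<\varepsilon_0$, and let the entries be independent random signs. With probability tending to one, the distance $d$ between the centres at $m=\lfloor(2-\varepsilon)n\rfloor$ and $m'=\lfloor(2-\varepsilon')n\rfloor$ satisfies

$$\Big|\frac\varepsilon2d^2+\frac4{3\pi}d^3-(\varepsilon-\varepsilon')\Big|\le\eta(\varepsilon-\varepsilon').$$

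*Contribution to rigidity.* Both centres are feasible at load $2-\varepsilon$. Take $\eta$ and $\varepsilon'/\varepsilon$ small. Then for all sufficiently small $\varepsilon$, the diameter bound of Theorem Q at load $2-\varepsilon$ cannot be less than $1.33\,\varepsilon^{1/3}$.

## What remains open

- **Signs at the scale of one pattern.** The transfer in Appendix D needs fixed loads, so it does not give Theorems T–W for signs.
- **The constant in the radius.** Theorem U places $c_0R_m^3/\kappa_m$ asymptotically in $[1,4]$. It does not identify a limit.

## Appendix A. The matrix seen from its centre

**The reference model.** Fix $\kappa>0$. Let $x\in\mathbb R^m$ have independent $N(-\kappa,1)$ entries, and let $G$ be an independent standard Gaussian $m\times(n-1)$ matrix. Put

$$\lambda=x_-,\qquad \Lambda=\|\lambda\|_1,\qquad N=\#\{\mu:x_\mu<0\},\qquad \tilde A=[\,\kappa\mathbf 1+x_+\mid PG\,],$$

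where $P$ projects onto $\lambda^\perp$. Then

$$\langle\lambda,\tilde Aw\rangle=\kappa\Lambda w_1. \tag{4}$$

So when $N\ge1$, the matrix $\tilde A$ has margin $\kappa$ and centre $(1,0,\ldots,0)$. Let $\operatorname{Po}(t;j)=e^{-t}t^j/j!$, with value zero for $j<0$.

**Lemma 1.** There is a weight $Z=Z(x,G)\ge0$ with $\mathbb E[Z\mid x]=1$ and $\mathbb E[Z^2\mid x]\le n^2$ such that, for every measurable $F\ge0$ invariant under orthogonal maps of $\mathbb R^n$,

$$\mathbb E\big[F(A_m);\kappa_m>0\big]=\int_0^\infty\mathbb E\big[2\Lambda\operatorname{Po}(\kappa\Lambda;n-N)\,Z\,F(\tilde A)\big]\,d\kappa .$$

*Proof.* Write $A=A_m$. Almost surely on $\{\kappa_m>0\}$, the contact set $I$ has size $N\le n$ and linearly independent rows. Its multipliers are strictly positive, because a row outside their support almost surely misses the hyperplane determined by that support.

The optimality conditions therefore give exactly one triple $(I,z,\nu)$, with $z$ a unit vector and $\nu\in\mathbb R^I_{>0}$ a unit vector, such that

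$$A_I^\top\nu\parallel z,\qquad A_Iz=\kappa\mathbf 1\text{ for some }\kappa>0,\qquad (Az)_\mu>\kappa\ \ (\mu\notin I).$$

There is no such triple when $\kappa_m\le0$.

Fix $I$. Let $Q$ project $\mathbb R^I$ onto $\mathbf 1^\perp$, and put $B=A_I(\mathrm{Id}-zz^\top)$. The two equations say that

$$\mathcal G(z,\nu)=(B^\top\nu,\ QA_Iz)\in z^\perp\times\mathbf 1^\perp$$

vanishes. At each point $\mathcal G$ is a standard Gaussian vector of dimension $n+N-2$. By the weighted Kac–Rice formula [AW09, Ch. 6], its zeros have intensity equal to the density of $\mathcal G$ at zero times the absolute Jacobian, under the law conditioned on $\mathcal G=0$.

Under that law $\kappa\sim N(0,1/N)$, and $B$ is an independent standard Gaussian map $z^\perp\to\nu^\perp$. The derivative of $\mathcal G$ is

$$(\dot z,\dot\nu)\mapsto\big(B^\top\dot\nu-\kappa\|\nu\|_1\dot z,\ QB\dot z\big).$$

The map $Q:\nu^\perp\to\mathbf 1^\perp$ has absolute determinant $\|\nu\|_1/\sqrt N$. A Schur complement then gives the Jacobian

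$$(\kappa\|\nu\|_1)^{n-N}\,\frac{\|\nu\|_1}{\sqrt N}\,\det\nolimits_{\nu^\perp}(BB^\top).$$

The last determinant is a product of independent $\chi^2_j$ variables with $n-N<j<n$. Its mean is $(n-1)!/(n-N)!$. Let $Z$ be the determinant divided by its mean, so that $\mathbb EZ^2=\prod_j(1+2/j)\le n^2$. Set $Z=1$ if $N=0$ or $N>n$. The intensity is

$$(2\pi)^{-(n+N-1)/2}e^{-N\kappa^2/2}\,\kappa^{n-N}\|\nu\|_1^{n-N+1}\frac{(n-1)!}{(n-N)!}\,Z\ d\kappa\,dz\,d\nu .$$

Integrate over $z$. Introduce an independent radius $t\sim\chi_{n+1}$ and put $\lambda=t\nu$, so that $d\lambda=t^{N-1}dt\,d\nu$. The duplication formula gives

$$\frac{(2\pi)^{-(n-1)/2}\,|S^{n-1}|\,(n-1)!}{2^{(n-1)/2}\,\Gamma(\frac{n+1}2)}=2 .$$

Since $N\kappa^2+\|\lambda\|^2=\|\kappa\mathbf 1-\lambda\|^2+2\kappa\Lambda$, the intensity becomes

$$2\Lambda\operatorname{Po}(\kappa\Lambda;n-N)\,Z\prod_{\mu\in I}\phi(\kappa-\lambda_\mu)\ d\lambda\,d\kappa .$$

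Put $x_\mu=-\lambda_\mu$ on $I$ and $x_\mu=(Az)_\mu-\kappa$ off $I$. Summing over $I$ proves the lemma. ∎

Call $x$ *balanced* if $|n-N-\kappa\Lambda|\le L\sqrt n$. A property *holds in the reference model* if the probability that $x$ is balanced and the property fails is negligible, uniformly in the parameters.

**Lemma 2.** Let $m\le3n$. Consider an orthogonally invariant property of $A_m$ and further independent Gaussian rows. If it holds in the reference model for $\kappa\le\varepsilon_n$, then the probability that it fails while $0<\kappa_m\le\varepsilon_n$ is negligible.

*Proof.* Apply Lemma 1 to the conditional probability of this failure given $A_m$. By Cauchy–Schwarz, an event $\mathcal B$ of the reference model contributes at most $O(n^2)\Pr(\mathcal B)^{1/2}$ to the integrand. This disposes of the balanced failures and of the event $\kappa\Lambda>n$. For the remaining unbalanced $x$ the Poisson weight is at most $e^{-L^2/2}$, because $\operatorname{Po}(t;j)\le\exp\big(-(j-t)^2/(2\max(j,t))\big)$. ∎

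## Appendix B. Gaussian comparison around the centre

**Gordon's inequality** [G85; TOH15, Thm 3]. Let the matrix $\Gamma$ and the vectors $\xi,\zeta$ be independent and standard Gaussian. Let $v,p$ range over compact sets, and let $\psi(v,p)$ be continuous. For real $t$,

$$\Pr\Big(\min_v\max_p\,(p^\top\Gamma v+\psi)<t\Big)\le2\Pr\Big(\min_v\max_p\,(\|v\|\xi^\top p+\|p\|\zeta^\top v+\psi)\le t\Big).$$

**Lemma 3.** Fix an orthogonal projector $\Pi$, a vector $c$ and $r>0$. Let $\mathcal A$ be the event that $c+\Pi(r\xi+\beta)\ge0$ for some $\beta$ with $\|\beta\|\le r\|\zeta\|$. Then

$$\Pr(c+\Pi\Gamma v\ge0\text{ for some }\|v\|=r)\le2\Pr(\mathcal A),$$

$$\Pr(c+\Pi\Gamma v\ge0\text{ for no }\|v\|\le r)\le2\Pr(\mathcal A^c).$$

*Proof.* Let $p$ range over the probability simplex. By the minimax theorem, $\mathcal A$ is the event that

$$\Psi=\min_p\big(\langle p,c+r\Pi\xi\rangle+r\|\zeta\|\|\Pi p\|\big)\ge0 .$$

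Apply Gordon's inequality in the variable $\Pi p$. This is allowed because the minimum of $\langle p,c\rangle$ over a fibre is a continuous piecewise linear function of $\Pi p$.

The first event is $\min_{\|v\|=r}\max_p-\langle p,c+\Pi\Gamma v\rangle\le0$. Its comparison value has the law of $-\Psi$; let $t\downarrow0$. By the minimax theorem, the second event is $\min_p\max_{\|v\|=r}\langle p,c+\Pi\Gamma v\rangle<0$. Its comparison value has the law of $\Psi$; let $t\uparrow0$. ∎

**The range of $m$ and $\kappa$.** Enlarge $\varepsilon_n$ so that $\varepsilon_n\ge n^{-1/4}$. Wendel's formula [W62] reads $\Pr(M\ge m)=\Pr(\operatorname{Bin}(m-1,\frac12)\le n-1)$. It gives $|M-2n|\le L\sqrt n$ with overwhelming probability.

For $m\ge(2-\varepsilon_n)n$ and large $n$, convexity gives

$$\mathbb E\|(\varepsilon_n\mathbf 1-\xi)_+\|^2\ge m\big(\tfrac12+2\phi(0)\varepsilon_n\big)\ge(1+\varepsilon_n)n .$$

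Lemma 3 with $\Pi=\mathrm{Id}$, $c=-\varepsilon_n\mathbf 1$ and $r=1$ then gives $\kappa_m\le\varepsilon_n$ with overwhelming probability. So we may assume $|m/n-2|\le\varepsilon_n$ and $\kappa\le\varepsilon_n$.

**The main estimate.** Add $k\ge0$ constraints to the reference model. They consist of a deterministic $y\in\mathbb R^k$ and an independent standard Gaussian $k\times(n-1)$ matrix $G'$. Call $(v,\delta)$ *admissible* if

$$x_++PGv\ge-\delta\mathbf 1,\qquad y+G'v\ge-\delta\mathbf 1 .$$

Pairing the first inequality with $\lambda$ shows $\delta\ge0$. Put

$$h=\frac{\|y_-\|^2}{\sigma n},\qquad \bar h=h+\omega,\qquad f(r)=\tfrac12\kappa r^2+c_0r^3 .$$

**Proposition 4.** Let $\rho_n\to0$, and suppose $h\le\rho_n$ and $k\le4\|y_-\|^2+L^4$. The following hold in the reference model.

(a) For fixed $\vartheta\in[\frac12,2]$, every admissible pair with $r=\|v\|\le\rho_n$ and $\delta\le\rho_n$ satisfies

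$$h+(\vartheta-1)\Big(\frac{c_0r^3}{\vartheta}-\delta\Big)\le\delta+\tfrac12\kappa r^2+o\big(\bar h+\delta+f(r)\big). \tag{5}$$

(b) Some admissible pair has $\delta+\frac12\kappa\|v\|^2\le h+o(\bar h)$.

*Proof.* Conditionally on $x$, use Lemma 3 with $\Pi=P\oplus\mathrm{Id}_k$ and $c=(x_+,y)+\delta\mathbf 1$. Split its vectors as $(\xi,\xi')$ and $(\beta,\beta')$. Then $\mathcal A$ asks for

$$x_++\delta\mathbf 1+P(r\xi+\beta)\ge0,\qquad y+\delta\mathbf 1+r\xi'+\beta'\ge0,\qquad \|\beta\|^2+\|\beta'\|^2\le r^2\|\zeta\|^2. \tag{6}$$

*Three sums.* For a deterministic $r=o(1)$ define

$$\Sigma_0=r^2\Big(\sum_{x_\mu<0}\xi_\mu^2-\|\zeta\|^2\Big),\qquad \Sigma_2=2\langle\lambda,(x+r\xi)_+\rangle,$$

$$\Sigma_1(\vartheta)=\sum_{x_\mu>0}(x_\mu+r\xi_\mu)_-^2-\sum_{x_\mu<0}(\vartheta x_\mu+r\xi_\mu)_+^2 .$$

The density of $x_\mu$ at $t$ is $\phi(0)+O(|t|+\kappa)$, and $\mathbb E(\xi_\mu)_+^3=2\phi(0)$. Integrating in $x_\mu$ gives

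$$\mathbb E\Sigma_1(\vartheta)=\tfrac23m\phi(0)^2r^3\big(1-\vartheta^{-1}+o(1)\big),\qquad \mathbb E\Sigma_2=\tfrac23m\phi(0)^2r^3(1+o(1)).$$

Here $\frac23m\phi(0)^2=(1+o(1))\sigma nc_0$.

The summands of $\Sigma_1$ and of $\Sigma_2$ are independent and bounded in absolute value by $2r^2\xi_\mu^2$. By Bernstein's inequality, both sums lie within $r^2L\sqrt n$ of their means with overwhelming probability. Likewise $\Sigma_0=r^2(N-n)+O(r^2L\sqrt n)$ and $2\Lambda=(1+o(1))\sigma n$. Treating $r\ge n^{-4/9}$ and $r<n^{-4/9}$ separately shows that

$$r^2L^4n^{-1/2}=o(r^3+\omega). \tag{7}$$

So for balanced $x$, up to errors $o(f(r)+\omega)$,

$$\frac{\Sigma_0}{\sigma n}=-\tfrac12\kappa r^2,\qquad \frac{\Sigma_1(\vartheta)}{\sigma n}=(1-\vartheta^{-1})c_0r^3,\qquad \frac{\Sigma_2}{\sigma n}=c_0r^3. \tag{8}$$

*Part (a).* Put

$$p=(x_+-\vartheta\lambda+r\xi)_-,\qquad b=p-\vartheta\lambda .$$

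Then $p\ge0$, $|b_\mu|\le r|\xi_\mu|$, $Pp=Pb$ and $\langle p,x_+\rangle=\langle b,x_+\rangle$. Checking each sign of $x_\mu$ gives

$$-\|b\|^2-2\langle b,x_++r\xi\rangle-r^2\|\zeta\|^2=\Sigma_0+\Sigma_1(\vartheta).$$

Suppose (6) holds. Pair its first two inequalities with $2p$ and $2y_-$, add them, and use

$$2\langle Pb,\beta\rangle+2\langle y_-,\beta'\rangle\le\|b\|^2+\|y_-\|^2+r^2\|\zeta\|^2 .$$

The result is

$$\|y_-\|^2+\Sigma_0+\Sigma_1(\vartheta)\le2\delta\big(\|p\|_1+\|y_-\|_1\big)+2r\langle y_-,\xi'\rangle+2r\|b\|\,\|(\mathrm{Id}-P)\xi\|.$$

With overwhelming probability the three terms on the right obey these bounds.

- The first is $(\vartheta+o(1))\sigma n\delta$, since $\|p\|_1=\vartheta\Lambda+O(rn)$ and $\|y_-\|_1\le\sqrt k\|y_-\|=o(n)$.
- The second is at most $2rL\|y_-\|\le\|y_-\|^2/L+r^2L^3$.
- The third is $O(r^2L\sqrt n)$, since $\mathrm{Id}-P$ has rank one.

Divide by $\sigma n$ and use (7) and (8). This shows that (6) implies (5). By Lemma 3, a given $(r,\delta)$ violating (5) by a fixed tolerance is realized by an admissible pair, with $x$ balanced, only with negligible probability.

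For uniformity, note that $\|G\|,\|G'\|\le n$ with overwhelming probability. Any admissible pair then yields one with $r$ and $\delta$ positive multiples of $n^{-4}$: move $v$ by at most $n^{-4}$ and raise $\delta$ by at most $2n^{-3}$. This changes the terms of (5) by $o(\omega)$. A union bound over the grid proves (a).

*Part (b).* Fix $\eta>0$. Define $r$ by $f(r)=h+\eta\bar h$, and put $\delta=c_0r^3+\eta\bar h$. Take $b$ as above with $\vartheta=1$, and set

$$Y=(x+r\xi)_+=x_++r\xi+b,\qquad \delta'=\frac{\Sigma_2}{2\Lambda},\qquad \beta=b-\delta'\mathbf 1,\qquad \beta'=(y+r\xi')_- .$$

By (8), $\delta'=c_0r^3+o(\bar h)\le\delta$. The vector $r\xi+\beta=Y-x_+-\delta'\mathbf 1$ is orthogonal to $\lambda$. Hence $x_++P(r\xi+\beta)=Y-\delta'\mathbf 1$, and the first two inequalities of (6) hold.

Another coordinatewise check gives

$$\|b\|^2-r^2\|\zeta\|^2=\Sigma_0+\Sigma_1(1)-\Sigma_2=-\sigma n\big(f(r)+o(\bar h)\big).$$

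Replacing $b$ by $\beta$ changes this by $O(n\delta'(r+\delta'))=o(n\bar h)$. Also $\|\beta'\|\le\|y_-\|+r\|\xi'\|$, and the bound on $k$ with (7) gives $r^2\|\xi'\|^2=o(n\bar h)$. Therefore

$$\|\beta\|^2+\|\beta'\|^2-r^2\|\zeta\|^2\le\sigma n\big(h-f(r)+o(\bar h)\big)<0 .$$

So (6) holds. Lemma 3 supplies an admissible $(v,\delta)$ with $\|v\|\le r$, and $\delta+\frac12\kappa r^2=h+2\eta\bar h$. ∎

## Appendix C. Proofs of Theorems T–W

In the reference model write $z$ for the centre, and $w(v)=(1,v)/\sqrt{1+r^2}$ with $r=\|v\|$. Then $\|w(v)-z\|\le r$, and the ratio of the two sides tends to one as $r\to0$. Lemma 2 and a union bound over $m,m'$ carry each conclusion from the reference model to the original patterns.

**The radius.** The set $\mathcal K=\{v:w(v)\in K_m\}$ consists of those $v$ for which $(v,\kappa)$ is admissible with $k=0$. It is convex and contains $0$. For fixed $\eta>0$, inequality (5) with $\vartheta=2$ excludes every $v$ with $c_0r^3=4\kappa+\eta(\kappa+\omega)$. By convexity,

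$$c_0\|v\|^3\le4\kappa+o(\kappa+\omega)\qquad\text{for all }v\in\mathcal K. \tag{9}$$

By (4), feasible rows have $w_1\ge0$. A feasible row with $w_1=0$ would make $\mathcal K$ unbounded. So every feasible row is some $w(v)$ with $r=o(1)$. This proves the radius bound in Theorem U.

**Proof of Theorem T.** Given $A_m$, the loss $H_{m,m'}$ is a sum of $k=m'-m$ independent subexponential variables of mean $\frac12+o(1)$. With overwhelming probability it lies within $L\sqrt k+L^2$ of its mean. This proves (3), for all $m'\le(2+\varepsilon_n)n$.

In the reference model write the new rows as $[\,\kappa\mathbf 1+y\mid G'\,]$, and condition on $y$. Then $h=H_{m,m'}/(\sigma n)$, and (3) gives the hypotheses of Proposition 4. An admissible pair yields

$$\kappa_{m'}\ge\frac{\kappa-\delta}{\sqrt{1+r^2}}\ge\kappa-\delta-\tfrac12\kappa r^2 .$$

So by part (b), whatever the sign of $\kappa_{m'}$,

$$\kappa-\kappa_{m'}\le h+o(\bar h). \tag{10}$$

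Suppose $\kappa_{m'}>0$. Then $z_{m'}=w(v)$ with $r=o(1)$, and $(v,\delta)$ is admissible for $\delta=\kappa-\kappa_{m'}\sqrt{1+r^2}\le\kappa$. Moreover

$$\kappa-\kappa_{m'}=(1+o(1))\big(\delta+\tfrac12\kappa r^2\big),$$

so (10) gives $\delta+\frac12\kappa r^2\le h+o(\bar h)$. Now use (5) three times.

- At $\vartheta=2$ it gives $r^3=O(\bar h)$, so its error term is $o(\bar h)$.
- At $\vartheta=1$ it gives $\delta+\frac12\kappa r^2=h+o(\bar h)$.
- At $\vartheta=1\pm\eta$ it gives $|\delta-c_0r^3|=O(\eta)\bar h$ for every fixed small $\eta$.

Since $d=(1+o(1))r$, we obtain the precise form of (1):

$$\kappa_m-\kappa_{m'}=h+o(\bar h),\qquad \tfrac12\kappa_md^2+c_0d^3=h+o(\bar h). \tag{11}$$

Return to the original patterns. Inequality (10) for the pair $(M,M+1)$ gives $n\kappa_M=O(L^3)$. Then (11) and (3) for the pair $(m,M)$ give

$$\sigma n\kappa_m=\big(\tfrac12+o(1)\big)(M-m)+O(L^3).$$

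Multiply (11) by $\sigma n$ and substitute this, using $\sigma c_0=2/(3\pi)$. The error $O(L^3d^2)$ is $o(nd^3+n^{-1/3})$ by (7). This proves (2). ∎

**Proof of Theorem U.** By rotation invariance, take $e=a/\|a\|$ with $a$ an independent Gaussian row. Write $a=(\tau,G')$ in the reference model, and put $T=\sqrt{\sigma n\kappa}$. With overwhelming probability $|\tau|\le L$. Since $\kappa\ge\omega$, (9) gives, for $v\in\mathcal K$,

$$\langle a,w(v)-z\rangle=(1+o(1))G'v+O(L\kappa^{2/3}).$$

Both $L\kappa^{2/3}$ and $\kappa$ are $o(T)$.

Apply Proposition 4 with $k=1$ and $y=-tT$ for fixed $t>0$, so that $h=t^2\kappa$. If $t<1$, part (b) gives $v\in\mathcal K$ with $G'v\ge tT-\kappa$. Conversely, if $v\in\mathcal K$ and $G'v\ge tT$, then $(v,\kappa)$ is admissible, and (5) gives

$$(\vartheta-1)\Big(\frac{c_0r^3}{\vartheta}-\kappa\Big)\le(1-t^2+o(1))\kappa. \tag{12}$$

At $\vartheta=1$ this excludes $t>1$. So the maximum of $\langle a,w-z\rangle$ on $K_m$ is $(1+o(1))T$. Dividing by $\|a\|=(1+o(1))\sqrt n$ gives the first claim.

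Every maximizer thus satisfies (12) for each fixed $t<1$. Taking $t^2=1-\eta^2$ and $\vartheta=1\pm\eta$ gives $c_0r^3=(1+O(\eta))\kappa$. ∎

**Proof of Theorem V.** Fix $0<s_1<s_2$ and $\eta>0$, and let $m$ range over $|m-2n|\le n^{2/3}$. Suppose

$$\sigma n\kappa_m\in[s_1,s_2]\qquad\text{and}\qquad\langle a_{m+1},z_m\rangle<-(1+\eta)\sqrt{s_2}.$$

Apply Theorem U in the direction of $a_{m+1}$. Outside a negligible event, $\langle a_{m+1},w\rangle<0$ on all of $K_m$, so $M=m$. The events $\{M=m\}$ are disjoint, and $\langle a_{m+1},z_m\rangle$ is standard normal given $A_m$. Hence

$$\Pr\big(\sigma n\kappa_M\in[s_1,s_2]\big)\ge\Phi\big(-(1+\eta)\sqrt{s_2}\big)\sum_m\Pr\big(\sigma n\kappa_m\in[s_1,s_2]\big)-o(1).$$

Evaluate the sum by Lemma 1, with $s=\sigma n\kappa$. We have $2\Lambda=(1+o(1))\sigma n$ with overwhelming probability, and $N\sim\operatorname{Bin}(m,\Phi(\kappa))$. For every fixed $J$, the sum is therefore at least

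$$(1-o(1))\int_{s_1}^{s_2}\sum_{j\le J}\operatorname{Po}(s/2;j)\sum_m\Pr\big(\operatorname{Bin}(m,\Phi(\kappa))=n-j\big)\,ds-o(1).$$

Taken over all $m\ge0$, the inner sum is the expected time a Bernoulli counting process spends at one level. This equals $1/\Phi(\kappa)=2+o(1)$. The omitted values of $m$ contribute $o(1)$. Letting $J\to\infty$ and $\eta\to0$ gives

$$\liminf_n\Pr\big(\sigma n\kappa_M\in[s_1,s_2]\big)\ge2(s_2-s_1)\Phi(-\sqrt{s_2}).$$

Subdividing the interval improves the right side to $\int_{s_1}^{s_2}2\Phi(-\sqrt s)\,ds$. This density has total mass $\mathbb E\chi_1^2=1$, so the lower bounds imply convergence in law.

In particular $\kappa_M\ge\omega$ with probability tending to one. Theorem U now gives

$$n\|w-z_M\|^3=\big(\tfrac{3\pi}2+o(1)\big)\sigma n\kappa_M,\qquad n(2R_M)^3\le(48\pi+o(1))\sigma n\kappa_M .$$

The diameter bounds follow, because $K_M\subseteq K_m$ for $m\le M$ and the density of $S$ is at most one. ∎

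**Proof of Theorem W.** For distinct grid points $s,t$, put $d_{s,t}=\|z_{M-s\ell}-z_{M-t\ell}\|$. By (2) and (3), with overwhelming probability,

$$\frac{4n}{3\pi\ell}\,d_{s,t}^3\le C\Big(|s-t|+\frac{L^3}{\ell}\Big)\le2C|s-t|^{1/4}. \tag{13}$$

The last step uses $L^3/\ell\le\ell^{-1/4}\le|s-t|^{1/4}$. In particular $d_{s,t}=o(1)$, so the quadratic term of (2) is $o(\ell)$. Therefore, uniformly in $s,t$,

$$\frac{4n}{3\pi\ell}\,d_{s,t}^3=|s-t|+o(1). \tag{14}$$

By rotation invariance, replace $e$ by $g/\|g\|$ with $g$ an independent Gaussian vector. Given the patterns, $B_n$ is then $\sqrt n/\|g\|$ times a centred Gaussian process. The variances of that process's increments are the $2/3$ powers of the left side of (14). So (14) gives convergence of finite-dimensional laws, and (13) gives tightness by Kolmogorov's criterion. ∎

## Appendix D. From Gaussians to signs

Two known results are used.

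**Coercivity.** Fix $u\in(1,2)$ and let $m=\lfloor un\rfloor$. There is $a>0$ such that, with probability tending to one, $\|A_m^\top\nu\|\ge a\sqrt n\|\nu\|$ for all $\nu\ge0$. For Gaussians this follows from Gordon's inequality. For signs it is Theorem P of [R5], and it also follows from [OT17, Thm II] applied to the nonnegative unit vectors.

**Universality of first-order iterations** [H25, Thm 2.2]. Let $W$ be a symmetric $q\times q$ matrix whose entries on and above the diagonal are independent, centred and uniformly sub-Gaussian. Starting from $y^0=0$, run a fixed number of steps

$$y^t=q^{-1/2}W\,\mathsf F_t(y^0,\ldots,y^{t-1})+\mathsf G_t(y^0,\ldots,y^{t-1}).$$

The maps act coordinatewise, through uniformly Lipschitz functions that are uniformly bounded at zero and may depend on the coordinate. Take two such matrices with the same entrywise variances. Then coordinate averages of uniformly pseudo-Lipschitz functions of their iterates differ by $o(1)$ in probability.

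**Proof of Theorem X.** First take Gaussian patterns. If the claim failed for some $\eta$, there would be $\varepsilon'_j<\varepsilon_j\to0$ and increasing dimensions $n_j$ at which it fails with probability above $1/n_j$. We may take $n_j$ so large that $\varepsilon'_j$ and $\varepsilon_j-\varepsilon'_j$ exceed $n_j^{-1/4}$. This contradicts (2), (3) and $|M-2n|\le L\sqrt n$.

It remains to show that, at fixed loads, the Gaussian and sign values of $d$ differ by $o(1)$ in probability. Put $X=A_m/\sqrt n$. In both models, coercivity and $\|X\|\le3$ hold with probability tending to one.

The vector $w^*=\sqrt n\,z_m/\kappa_m$ minimizes $\|w\|$ subject to $Xw\ge\mathbf 1$. So $w^*=X^\top\nu$ with $\nu\ge0$ and $\langle\nu,\mathbf 1\rangle=\|w^*\|^2$. Coercivity gives $\|\nu\|\le\sqrt m/a^2$, and hence $\sqrt m/3\le\|w^*\|\le\sqrt m/a$.

For $\gamma>0$ let $w^\gamma$ minimize

$$F_\gamma(w)=\tfrac12\|w\|^2+\tfrac1{2\gamma}\|(\mathbf 1-Xw)_+\|^2 .$$

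For every $w$,

$$F_\gamma(w)\ge\tfrac12\|w\|^2+\langle\nu,\mathbf 1-Xw\rangle-\tfrac\gamma2\|\nu\|^2=F_\gamma(w^*)+\tfrac12\|w-w^*\|^2-\tfrac\gamma2\|\nu\|^2 .$$

Thus $\|w^\gamma-w^*\|^2\le\gamma m/a^4$.

The function $F_\gamma$ is 1-strongly convex, and its gradient is $(1+9/\gamma)$-Lipschitz. Given any tolerance, choose $\gamma$ small and then run a fixed number of gradient steps from zero. The normalized output is within that tolerance of $z_m$. The same holds for $z_{m'}$.

Performed one after the other, the two runs form an iteration of the stated kind with

$$W=\begin{pmatrix}0&A_{m'}\\A_{m'}^\top&0\end{pmatrix}.$$

After division by $n$, the squared norms and the inner product of the two outputs agree between the models up to $o(1)$. Letting the tolerance tend to zero completes the proof. ∎

**Literature.** The law of $M$ is due to Wendel [W62] and Cover [C65]. Gardner [G88] found the margin at fixed load; proofs are in [ST03] and [S13]. Hug and Schneider [HS21] and Godland, Kabluchko and Thäle [GKT20] study face numbers and conic intrinsic volumes of random cones near their thresholds. I know of no earlier estimate for the diameter of the last cone.

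The linear response to one pattern, which is the quadratic term of (2), belongs to the cavity method [M89] and to leave-one-out formulas for support vector machines [OW00]. In the physics literature, load 2 at zero margin is the endpoint of convex jamming [F+17]. At fixed loads, overlaps of estimators trained on overlapping samples solve a two-replica equation; see [BK24] for robust and logistic regression. A formal expansion of such an equation with the arc-cosine kernel [CS09] also produces the coefficient $4/(3\pi)$. The fixed-load theory does not reach the scale of one pattern.

The strategy of conditioning by Kac–Rice and then applying a Gaussian comparison was used by Celentano, Fan and Mei [CFM23] for the TAP free energy. Appendix D combines the regularization of the centre in [R5] with the algorithmic route to universality in [H25].

## References

[AW09] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

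[BK24] P. C. Bellec and T. Koriyama. Asymptotics of resampling without replacement in robust and logistic regression. arXiv preprint (2024).

[C65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* EC-14 (1965), 326–334.

[CFM23] M. Celentano, Z. Fan and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.* 51 (2023), 519–546.

[CS09] Y. Cho and L. K. Saul. Kernel methods for deep learning. *Proc. NIPS* (2009).

[F+17] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi. Universality of the SAT-UNSAT (jamming) threshold in non-convex continuous constraint satisfaction problems. *SciPost Phys.* 2 (2017), 019.

[G85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985), 265–289.

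[G88] E. Gardner. The space of interactions in neural network models. *J. Phys. A* 21 (1988), 257–270.

[GKT20] T. Godland, Z. Kabluchko and C. Thäle. Random cones in high dimensions I: Donoho–Tanner and Cover–Efron cones. arXiv:2012.06189 (2020).

[H25] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061 (version of June 2025).

[HS21] D. Hug and R. Schneider. Another look at threshold phenomena for random cones. arXiv:2103.11394 (2021).

[M89] M. Mézard. The space of interactions in neural networks: Gardner's computation with the cavity method. *J. Phys. A* 22 (1989), 2181–2190.

[OT17] S. Oymak and J. A. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference* 7 (2018), 337–446.

[OW00] M. Opper and O. Winther. Gaussian processes and SVM: mean field and leave-one-out. In *Advances in Large Margin Classifiers*, MIT Press, 2000.

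[R5] *Symmetric Hopfield storage, lower endpoint: round 5 status.* Report, 2026-11-10.

[S13] M. Stojnic. Another look at the Gardner problem. arXiv:1306.3979 (2013).

[ST03] M. Shcherbina and B. Tirozzi. Rigorous solution of the Gardner problem. *Comm. Math. Phys.* 234 (2003), 383–422.

[TOH15] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *Proc. COLT* (2015), 1683–1709.

[W62] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11 (1962), 109–111.
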